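# A Short Proof of Stability-Based Generalization Bounds for Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Argument stability is a standard tool for analyzing minimax learning algorithms, including private ones. The main theorem of Kang, Liu, Li and Wang (2022) converts it into high probability bounds on four measures of generalization. Its proof combines a moment inequality for weakly dependent sums with Bernstein's inequality and a concentration inequality for self-bounded functions. In this paper, we derive all four bounds from one elementary inequality: for a stable loss, the product of the numbers $1+\lambda(\text{population risk}-\text{loss on the } i\text{-th training point})$ has expectation at most $2$ when $\lambda$ is small. We prove it by a swap and a union bound, adapting a device of Nguyen-Cung and Nguyen (2026). The only other probabilistic tool needed for the theorem is Markov's inequality. The resulting bounds have smaller constants and no factor $\log n$. We also give a short proof of the stability theorem for differentially private gradient descent ascent.

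## 1. Introduction

Adversarial training, robust optimization and AUC maximization all lead to objectives that are minimized over one parameter and maximized over another. The coupling between the parameters gives several inequivalent ways to measure generalization (Lei et al. 2021). When the data are sensitive, the training algorithm is also randomized to ensure differential privacy (DP).

Kang et al. (2022) study this setting for differentially private gradient descent ascent (DP-GDA). Their Theorem 2 bounds the argument stability of DP-GDA. Their main result, Theorem 3, applies to every argument-stable algorithm. It bounds the plain generalization error, the primal generalization error, the primal excess population risk and the strong primal-dual (PD) population risk.

The difficulty in that theorem is to obtain two things together: a stability term that is not multiplied by $\sqrt n$, and a sampling term of order $1/n$. The original proof separates them, estimates each with its own concentration inequality, and then relates an averaged variance to the risk of the observed model. We handle them in one step. The contributions are as follows.

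1. We prove a product inequality for stable functions on an arbitrary data space (Lemma 1). Its logarithm already contains both the generalization error and the required variance term.
2. We deduce the four parts of the main theorem from four choices of the stable function (Theorem 2). No assumption is added, and the original bounds follow with their stated constants.
3. We recover the stability theorem for DP-GDA from a scalar recursion in which the noise cancels (Theorem 1).

Section 2 reviews earlier work, and Sections 3 and 4 describe the setting. Section 5 states the results, Section 6 compares the proofs, and Section 7 concludes. The Appendix contains complete proofs.

## 2. Related Work

For minimax problems, Zhang et al. (2021) and Farnia and Ozdaglar (2021) prove generalization bounds in expectation. Lei et al. (2021) give high probability bounds of order $1/\sqrt n$. Li and Liu (2022) and Kang et al. (2022) obtain the fast-rate forms considered here. From this line of work we take the idea of evaluating the loss at population best responses, together with the Lipschitz property of those responses.

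For uniform stability, the bound of Bousquet and Elisseeff (2002) was sharpened by Feldman and Vondrák (2019) and by Bousquet, Klochkov and Zhivotovskiy (2020). Klochkov and Zhivotovskiy (2021) derived fast rates from the moment inequality in the last of these papers, and Kang et al. follow their method.

The closest work to our proof is Nguyen-Cung and Nguyen (2026a), who remove the factor $\log n$ from that moment inequality. Their Lemma 3 bounds an expected product on the Boolean cube by counting fixed points of a random threshold map. The uniform thresholds and the binomial sum in our Lemma 1 already appear there. Nguyen-Cung and Nguyen (2026b) prove a variance-sensitive bound in Hilbert spaces, also without $\log n$. We therefore claim no novelty for the removal of this factor. Our contribution is the shorter argument.

Two further ingredients are classical. Swapping with a ghost sample goes back to Vapnik and Chervonenkis (1971). Passing from a product to a second-order bound through $\log(1+x)\ge x-x^2$ is familiar from online learning (Cesa-Bianchi, Mansour and Stoltz 2007).

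## 3. Preliminaries

### 3.1. Minimax Paradigm

Let $S=(z_1,\dots,z_n)$ consist of independent draws from a distribution $\mathcal P$ on $\mathcal Z$. Let $\mathcal W,\mathcal V\subseteq\mathbb R^p$ be nonempty, closed and convex, and let $\|\cdot\|$ be the Euclidean norm. All maps are measurable, and the loss $\ell$ is integrable in $z$. The population and empirical risks are

$$L(w,v)=\mathbb E_z\,\ell(w,v;z),\qquad L_S(w,v)=\frac1n\sum_{i=1}^n\ell(w,v;z_i).$$

An algorithm returns $\mathcal A(S)=(w_S,v_S)\in\mathcal W\times\mathcal V$.

**Definition 1** (Lei et al. 2021). The primal risks are $R(w)=\sup_vL(w,v)$ and $R_S(w)=\sup_vL_S(w,v)$. The strong PD risks of the output are

$$\triangle^s=R(w_S)-\inf_wL(w,v_S),\qquad \triangle^s_S=R_S(w_S)-\inf_wL_S(w,v_S).$$

Both PD risks are nonnegative. Each assumption below is imposed for all $z$.

**Assumption 1.** The loss is $\rho$-strongly convex in $w$ and $\rho$-strongly concave in $v$, where $\rho>0$.

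**Assumption 2.** $\|\nabla_w\ell\|\le G$ and $\|\nabla_v\ell\|\le G$.

**Assumption 3.** Both $\nabla_w\ell$ and $\nabla_v\ell$ are $L_0$-Lipschitz in each of $w$ and $v$. We write $\kappa=1+L_0/\rho$.

**Assumption 4.** $0\le\ell\le M$.

### 3.2. Algorithmic Stability

Write $S\sim S'$ when two datasets differ in at most one coordinate.

**Definition 2.** An algorithm is *$\gamma$-argument-stable* if $\|w_S-w_{S'}\|+\|v_S-v_{S'}\|\le\gamma$ whenever $S\sim S'$. A function $f:\mathcal Z^n\times\mathcal Z\to\mathbb R$ is *$\beta$-stable* if $|f(S,z)-f(S',z)|\le\beta$ for all $S\sim S'$ and all $z$.

For a randomized algorithm, the two runs share their internal randomness, as in Kang et al. (2022). This randomness is independent of $S$, and we condition on it throughout.

## 4. Differentially Private Gradient Descent Ascent

DP-GDA starts from a fixed point $(w_1,v_1)\in\mathcal W\times\mathcal V$ and iterates

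$$\begin{aligned}
w_{t+1}&=\operatorname{Proj}_{\mathcal W}\big(w_t-\eta_t(\nabla_wL_S(w_t,v_t)+b_t)\big),\\
v_{t+1}&=\operatorname{Proj}_{\mathcal V}\big(v_t+\eta_t(\nabla_vL_S(w_t,v_t)+b_t')\big),
\end{aligned}$$

where $b_t,b_t'$ are independent $\mathcal N(0,\sigma^2I_p)$ vectors. It returns the average of the first $T$ iterates. The privacy budget determines $\sigma$. Our results hold for every $\sigma$, so we do not revisit its calibration.

## 5. Generalization Performance

### 5.1. Stability Analysis

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\eta_t=1/(\rho t)$. For every realization of the noise, DP-GDA is $\gamma$-argument-stable with*

$$\gamma=\frac{4G}{\rho n}+\frac{4G}{\rho}\sqrt{\frac{\min\{4,\log(eT)\}}{T}}.$$

The proof is in Appendix A.1.

**Remark 1.** The stability parameter in Theorem 2 of Kang et al. is at least $\frac{4G}{\rho n}+\frac{4G}{\rho}\sqrt{\log(eT)/T}$, since its noise terms are nonnegative. Theorem 1 therefore implies that result, with no exceptional event.

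### 5.2. Utility Bounds via Stability

For a bounded function $f(S,z)$, define the following functions of $S$:

$$Pf=\mathbb E_zf(S,z),\qquad P_nf=\frac1n\sum_{i=1}^nf(S,z_i),\qquad V_f=\frac1n\sum_{i=1}^n\big(Pf-f(S,z_i)\big)^2.$$

**Lemma 1.** *Let $f$ be bounded and $\beta$-stable. Let $\lambda>0$ satisfy*

$$20n\lambda\beta\le1,\qquad \lambda|f(S,z)-f(S,z')|\le\tfrac12\quad\text{for all }S,z,z'.$$

*Then*

$$\mathbb E\,e^{n\lambda(Pf-P_nf-\lambda V_f)}\ \le\ \mathbb E\prod_{i=1}^n\Big(1+\lambda\big(Pf-f(S,z_i)\big)\Big)\ \le\ 2. \tag{1}$$

*Consequently, for $\zeta\in(0,1)$, with probability at least $1-\zeta$,*

$$Pf-P_nf\le\lambda V_f+\frac{\log(2/\zeta)}{n\lambda}. \tag{2}$$

The proof is in Appendix A.2. In each application, $V_f$ is bounded by a multiple of the risks being compared, so the term $\lambda V_f$ can be absorbed. This gives the main theorem.

**Theorem 2.** *Let $\mathcal A$ be $\gamma$-argument-stable and let $\iota,\zeta\in(0,1)$. Each of the following holds with probability at least $1-\zeta$.*

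*(a) Under Assumptions 2 and 4,*

$$(1-\iota)L(w_S,v_S)-L_S(w_S,v_S)\le\Big(20G\gamma+\frac{3M}{\iota n}\Big)\log\frac2\zeta.$$

*(b) Under Assumptions 1–4,*

$$(1-\iota)R(w_S)-R_S(w_S)\le\Big(20\kappa G\gamma+\frac{3M}{\iota n}\Big)\log\frac2\zeta.$$

*(c) Under Assumptions 1–4,*

$$(1-\iota)R(w_S)-(1+\iota)\inf_wR(w)\le\triangle_S^s+\Big(20(\kappa+2)G\gamma+\frac{(6+3\iota)M}{\iota n}\Big)\log\frac4\zeta.$$

*(d) Under Assumptions 1–3,*

$$(1-\iota)\triangle^s\le\triangle_S^s+\Big(20\kappa G\gamma+\frac{16G^2}{\rho\iota n}\Big)\log\frac2\zeta.$$

The proof is in Appendix A.3.

**Remark 2** (Recovering the original statement). Multiply the four inequalities in Theorem 3 of Kang et al. by $1-\iota$. Their left sides become those above. After the nonnegative square-root terms are dropped, their right sides are

$$\begin{aligned}
\text{(a)}\quad&50\sqrt2\,eG\gamma\log n\,\log\tfrac{3e}\zeta+\tfrac{(4+2\iota/3)M}{\iota n}\log\tfrac3\zeta,\\
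\text{(b)}\quad&50\sqrt2\,\kappa G\gamma\log n\,\log\tfrac{3e}\zeta+\tfrac{(4+2\iota/3)M}{\iota n}\log\tfrac3\zeta,\\
\text{(c)}\quad&\triangle_S^s+50\sqrt2\,(\kappa+e)G\gamma\log n\,\log\tfrac{6e}\zeta+\tfrac{(8+4\iota/3)M}{\iota n}\log\tfrac6\zeta,\\
\text{(d)}\quad&\big(1-\iota+e\iota\log\tfrac e\zeta\big)\triangle_S^s+e(1+\iota)\Big(100\sqrt2\,\kappa G\gamma\log n+\tfrac{144G^2}{\rho\iota n}+\tfrac{8M}n\Big)\log\tfrac e\zeta.
\end{aligned}$$

For $n\ge2$ these dominate our bounds term by term, because $50\sqrt2\log2>20$ and $6+3\iota\le8+4\iota/3$. For $n=1$ the original inequalities are immediate: each left side is at most $M$, and each right side is at least $M$.

The original statement is written for $\iota>0$, but its proof divides by $1-\iota$ and needs $\iota<1$. For $\iota>1$, its part (a) fails for a constant algorithm, a constant positive loss and small $\gamma$.

**Remark 3.** Part (d) is stated by Kang et al. with the observed $\triangle_S^s$, while their derivation also involves $\mathbb E_S\triangle_S^s$. A footnote there merges the two. Theorem 2 proves the statement as printed. The next result gives the version with the expectation, which is their Corollary 1(a). It again has smaller constants for $n\ge2$, since $\log(3/\zeta)\le1.1\log(e/\zeta)$.

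**Corollary 1.** *In the setting of Theorem 2(d), with probability at least $1-\zeta$,*

$$\triangle^s-\triangle_S^s\le\frac{\iota}{1-\iota}\,\mathbb E_S\triangle_S^s+\frac1{1-\iota}\Big(21\kappa G\gamma+\frac{32G^2}{\rho\iota n}\Big)\log\frac3\zeta.$$

The proof, in Appendix A.4, also uses McDiarmid's inequality.

## 6. Comparisons with Related Work

### 6.1. The Original Proof

Kang et al. replace the training losses by leave-one-out versions and center them a second time. They then invoke five probabilistic results:

- the moment inequality of Bousquet et al. (2020), which is proved by a dyadic decomposition;
- a conversion from moments to tails;
- Bernstein's inequality in tail form;
- Bernstein's inequality in moment form;
- a lower-tail inequality for weakly self-bounded functions.

The last is needed because the centering produces a variance averaged over datasets. In (2), the variance term belongs to the observed dataset from the start. Our proof of Theorem 2 uses neither the two reductions nor any of these five results.

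### 6.2. Logarithm-Free Moment Inequalities

Substituting the inequality of Nguyen-Cung and Nguyen (2026a) into the original proof removes $\log n$, but leaves every other step in place. That inequality also needs more than its product estimate. The estimate is proved on the cube, for coefficients that do not depend on their own coordinate. The accompanying quadratic term is then eliminated with the Poincaré and McDiarmid inequalities. Finally, the moment bound is transferred to general spaces, which creates a centering error that must be controlled separately. The variance-sensitive bound of Nguyen-Cung and Nguyen (2026b) rests instead on Hoeffding decompositions, a weak type $(1,1)$ estimate and Marcinkiewicz interpolation.

Three observations let us avoid these steps.

1. The threshold argument tolerates dependence on every coordinate, so it applies to the training losses themselves.
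2. Given $S$, each factor depends on its own ghost point, so the ghost sample integrates out exactly.
3. The quadratic term should be kept, because it is the variance term that yields the fast rates.

## 7. Conclusion

The four stability-based bounds of Kang et al. follow from one product inequality and Markov's inequality. The minimax structure enters only through the Lipschitz property of best responses and quadratic growth around them. The bounds apply to DP-GDA at every noise level, because its stability estimate holds for each realization of the noise.

## A. Details of Proofs

### A.1. Proof of Theorem 1

We compare the two trajectories directly, as in the nonsmooth analyses of Bassily et al. (2020) and Lei et al. (2021).

*Proof.* Write $u=(w,v)$ and $F_S=(\nabla_wL_S,-\nabla_vL_S)$. For $S\sim S'$,

$$\langle F_S(u)-F_S(u'),u-u'\rangle\ge\rho\|u-u'\|^2,\qquad\|F_S\|\le\sqrt2G,\qquad\|F_S-F_{S'}\|\le\frac{2\sqrt2G}n.$$

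The first inequality is the sum of the strong convexity and strong concavity inequalities at $u$ and at $u'$. The other two follow from Assumption 2.

Let $u_t,u_t'$ be the iterates on $S,S'$, and put $x_t=\rho\|u_t-u_t'\|/(2\sqrt2G)$, so that $x_1=0$. Projection is nonexpansive and the shared noise cancels. Expanding the square gives

$$x_{t+1}^2\le x_t^2-\frac{2x_t}t\Big(x_t-\frac1n\Big)+\frac1{t^2}\le\Big[\Big(1-\frac1t\Big)x_t+\frac1{nt}\Big]^2+\frac1{t^2}.$$

We show by induction that $x_{t+1}\le1/n+1/\sqrt t$. The bracket is at most $1/n+\sqrt{t-1}/t$, directly for $t=1$ and by the induction hypothesis for $t\ge2$. Hence

$$x_{t+1}^2\le\frac1{n^2}+\frac{2\sqrt{t-1}}{nt}+\frac1t\le\Big(\frac1n+\frac1{\sqrt t}\Big)^2.$$

Averaging the iterates and using $a+b\le\sqrt{2(a^2+b^2)}$, we obtain

$$\|w_S-w_{S'}\|+\|v_S-v_{S'}\|\le\frac{4G}\rho\Big(\frac1n+\frac1T\sum_{t=1}^T\frac1{\sqrt t}\Big).$$

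The sum is at most $2\sqrt T$. By Cauchy–Schwarz, it is also at most $\sqrt{T\log(eT)}$. ∎

### A.2. Proof of Lemma 1

*Proof.* Draw $z_1',\dots,z_n'$ from $\mathcal P$ and $U_1,\dots,U_n$ uniformly from $[-1,1]$, independently of each other and of $S$. Put

$$D_i=\lambda\big(f(S,z_i')-f(S,z_i)\big)\in[-\tfrac12,\tfrac12],\qquad m_i=U_i+D_i.$$

We bound from both sides the probability of the event

$$E=\Big\{\max_{i\in I}m_i>2\lambda\beta|I|\ \text{ for every nonempty }I\subseteq\{1,\dots,n\}\Big\}.$$

Taking singletons shows that every $m_i$ is positive on $E$.

**Upper bound.** Let $\tau_I$ replace $(z_i,z_i',U_i)$ by $(z_i',z_i,-U_i)$ for each $i\in I$. This map preserves the joint law. It turns $S$ into a dataset $S^I$ that differs from $S$ in at most $|I|$ coordinates. For every outcome $\omega$ and every $i\in I$, stability gives

$$m_i(\omega)+m_i(\tau_I\omega)=\lambda\big(f(S,z_i')-f(S^I,z_i')\big)+\lambda\big(f(S^I,z_i)-f(S,z_i)\big)\le2\lambda\beta|I|.$$

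If $\omega\in E$ and $I\ne\emptyset$, some $i\in I$ has $m_i(\omega)>2\lambda\beta|I|$. Then $m_i(\tau_I\omega)<0$, so $\tau_I\omega\notin E$. Since $\tau_I\tau_J$ is the swap on the symmetric difference of $I$ and $J$, the $2^n$ events $\tau_I(E)$ are pairwise disjoint. They are equally likely, so

$$\mathbb P(E)\le2^{-n}.$$

**Lower bound.** Condition on both samples. The probability that all $m_i$ are positive is $2^{-n}\prod_i(1+D_i)$. Given this as well, the $m_i$ are independent and uniform on $(0,1+D_i]$, with densities at most $2$. By a union bound over $I$, the conditional probability that $E$ fails is at most

$$\sum_{k=1}^n\binom nk(4\lambda\beta k)^k\le\sum_{k\ge1}\frac{k^k}{k!\,5^k}\le\sum_{k\ge1}\frac{e^{k-1}}{5^k}=\frac1{5-e}<\frac12.$$

Here we used $4n\lambda\beta\le1/5$ and $k^k/k!\le e^{k-1}$. Therefore

$$\mathbb P(E)\ge\frac12\cdot2^{-n}\,\mathbb E\prod_{i=1}^n(1+D_i).$$

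**Conclusion.** The two bounds give $\mathbb E\prod_i(1+D_i)\le2$. Given $S$, the $D_i$ are independent with means $\lambda(Pf-f(S,z_i))\in[-\frac12,\frac12]$. Integrating out the ghost sample thus proves the second inequality in (1). The first follows from $e^{x-x^2}\le1+x$ for $|x|\le\frac12$. Markov's inequality then gives (2). ∎

### A.3. Proof of Theorem 2

We first specialize Lemma 1 to nonnegative functions.

**Lemma 2.** *Let $f$ be $\beta$-stable with values in $[0,M]$, and let $(X,Y)$ be either $(Pf,P_nf)$ or $(P_nf,Pf)$. For $\iota,\zeta\in(0,1)$, put $r=\big(20\beta+\frac{3M}{\iota n}\big)\log\frac2\zeta$. With probability at least $1-\zeta$,*

$$X\le(1+\iota)(Y+r),\qquad\text{and hence}\qquad(1-\iota)X\le Y+r.$$

*Proof.* The value $\lambda=(20n\beta+3M/\iota)^{-1}$ satisfies the conditions of Lemma 1 for both $f$ and $-f$. Since $(a-b)^2\le M(a+b)$ for $a,b\in[0,M]$, we have $V_f=V_{-f}\le M(X+Y)$. Thus (2) gives $X-Y\le\frac\iota3(X+Y)+r$. Rearranging, $X\le\frac{3+\iota}{3-\iota}(Y+r)\le(1+\iota)(Y+r)$. ∎

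Under Assumptions 1 and 2, both parameter sets have diameter at most $2G/\rho$ and are therefore compact. The population risk inherits Assumptions 1–3 from $\ell$. Define the best responses

$$v^*(w)=\arg\max_vL(w,v),\qquad w^*(v)=\arg\min_wL(w,v).$$

The next fact is standard (see Zhang et al. 2021), and we include its proof.

**Lemma 3.** *Under Assumptions 1–3, the maps $v^*$ and $w^*$ are $(L_0/\rho)$-Lipschitz.*

*Proof.* Let $v=v^*(w)$, $v'=v^*(w')$ and $d=v'-v$. Optimality gives $\langle\nabla_vL(w,v),d\rangle\le0\le\langle\nabla_vL(w',v'),d\rangle$. With strong concavity, this yields

$$\rho\|d\|^2\le\langle\nabla_vL(w,v)-\nabla_vL(w,v'),d\rangle\le\langle\nabla_vL(w',v')-\nabla_vL(w,v'),d\rangle\le L_0\|w-w'\|\,\|d\|.$$

The proof for $w^*$ is symmetric. ∎

*Proof of Theorem 2.*

**Part (a): plain generalization error.** The function $f(S,z)=\ell(w_S,v_S;z)$ is $G\gamma$-stable. Apply Lemma 2 with $X=Pf$.

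**Part (b): primal generalization error.** By Lemma 3, the function $f(S,z)=\ell(w_S,v^*(w_S);z)$ is $\kappa G\gamma$-stable. It satisfies $Pf=R(w_S)$ and $P_nf\le R_S(w_S)$. Apply Lemma 2 with $X=Pf$.

**Part (c): primal excess population risk.** Let $w^\circ$ minimize the continuous function $R$ on $\mathcal W$. The function $f(S,z)=\ell(w^\circ,v_S;z)$ is $G\gamma$-stable. It satisfies $Pf\le R(w^\circ)$ and $P_nf\ge R_S(w_S)-\triangle_S^s$. By Lemma 2 with $X=P_nf$, with probability at least $1-\zeta/2$,

$$R_S(w_S)-(1+\iota)R(w^\circ)\le\triangle_S^s+(1+\iota)\Big(20G\gamma+\frac{3M}{\iota n}\Big)\log\frac4\zeta.$$

Add part (b), applied with $\zeta/2$ in place of $\zeta$.

**Part (d): strong PD population risk.** Put $\beta=\kappa G\gamma$ and

$$\begin{aligned}
f(S,z)&=\ell(w_S,v^*(w_S);z)-\ell(w^*(v_S),v_S;z),\\
H(S)&=G\big(\|w_S-w^*(v_S)\|+\|v_S-v^*(w_S)\|\big).
\end{aligned}$$

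For $S\sim S'$, Lemma 3 shows that the two terms of $f$ change by at most $\kappa G\|w_S-w_{S'}\|$ and $\kappa G\|v_S-v_{S'}\|$, respectively. Thus $f$ is $\beta$-stable. Moreover,

$$Pf=\triangle^s,\qquad P_nf\le\triangle_S^s,\qquad|f|\le H.$$

Add and subtract $L(w_S,v_S)$ in $\triangle^s$. Strong convexity and strong concavity at the two best responses give

$$\triangle^s\ge\frac\rho2\Big(\|w_S-w^*(v_S)\|^2+\|v_S-v^*(w_S)\|^2\Big)\ge\frac{\rho H^2}{4G^2}.$$

Since also $\triangle^s=Pf\le H$, we obtain

$$H\le\frac{4G^2}\rho,\qquad V_f\le4H^2\le\frac{16G^2}\rho\triangle^s. \tag{3}$$

Take $\lambda=\big(20n\beta+16G^2/(\rho\iota)\big)^{-1}$. By (3), $2\lambda H\le\frac12$, so Lemma 1 applies, and $\lambda V_f\le\iota\triangle^s$. Inequality (2) now gives

$$\triangle^s-\triangle_S^s\le\iota\triangle^s+\Big(20\beta+\frac{16G^2}{\rho\iota n}\Big)\log\frac2\zeta,$$

which is part (d). ∎

### A.4. Proof of Corollary 1

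We use the inequality of McDiarmid (1989): if a function $H$ of $n$ independent variables changes by at most $\beta$ when one variable is replaced, then $\mathbb P\big(H>\mathbb EH+\beta\sqrt{nt/2}\big)\le e^{-t}$ for all $t>0$.

*Proof.* Keep $f$, $H$ and $\beta$ from part (d), and set

$$r=20\beta+\frac{32G^2}{\rho\iota n},\qquad\lambda=\frac1{nr},\qquad t=\log\frac3\zeta.$$

As before, Lemma 1 applies and $\lambda V_f\le\iota\triangle^s$. Jensen's inequality applied to (1) gives

$$(1-\iota)\,\mathbb E\triangle^s\le\mathbb E\triangle_S^s+r\log2. \tag{4}$$

By Lemma 3, $H$ changes by at most $\beta$ between adjacent datasets. Hence $H^2\le2\mathbb EH^2+n\beta^2t$ with probability at least $1-\zeta/3$. Combine this with (2) at failure probability $2\zeta/3$, and use (3). With probability at least $1-\zeta$,

$$\triangle^s-\triangle_S^s\le4\lambda H^2+rt\le\iota\,\mathbb E\triangle^s+\Big(\frac\beta5+r\Big)t.$$

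Substituting (4) and using $\log2\le t$ proves the corollary. ∎
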